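# A Short Convergence Proof for a First-Order Primal-Dual Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Ni, Zhu, and Yu proposed a primal-dual algorithm for minimizing $f(x)+g(y)$ subject to $Ax+By=b$. They showed that its iterates converge when the Lagrangian has a saddle point and the parameters satisfy $\beta>0$, $r>\beta\|A^TA\|$, and $s>\beta\|B^TB\|$. We give a short, self-contained proof of this theorem. After a shift of the multiplier, the only estimate needed is the sum of two proximal inequalities. The limit is then identified directly: it is the point in the closure of the iterates that is nearest to a given saddle point. A few more lines allow equality in the bounds on $r$ and $s$, provided that both are positive.

## 1. Introduction

We are concerned with the two-block convex program

$$\min\{f(x)+g(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\}. \tag{1}$$

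The data are convex functions $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^p\to\mathbb R$, nonempty closed convex sets $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^p$, matrices $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{m\times p}$, and a vector $b\in\mathbb R^m$.

The alternating direction method (ADM) treats the two blocks of (1) in turn [2], but the matrices $A$ and $B$ can make its subproblems expensive. Linearized variants, such as the one in [3], replace these subproblems by proximal steps. The variant of Ma, Ni, Zhu, and Yu [1] is

$$x^{k+1}=\arg\min_{x\in\mathcal X}\ f(x)+\frac r2\Big\|x-x^k-\frac1rA^T\lambda^k\Big\|^2, \tag{2a}$$

$$y^{k+1}=\arg\min_{y\in\mathcal Y}\ g(y)+\frac s2\Big\|y-y^k-\frac1sB^T\big(\lambda^k-\beta(A(2x^{k+1}-x^k)+By^k-b)\big)\Big\|^2, \tag{2b}$$

$$\lambda^{k+1}=\lambda^k-\beta\big(A(2x^{k+1}-x^k)+By^{k+1}-b\big), \tag{2c}$$

with

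$$\beta>0,\qquad r>\beta\|A^TA\|,\qquad s>\beta\|B^TB\|. \tag{3}$$

Their main result [1, Theorem 6] is that the iterates converge from every starting point to a saddle point of the Lagrangian, which is taken to exist.

The most economical earlier proofs known to us, including that of [1], regard the iteration as a proximal point algorithm in a specially chosen metric. This viewpoint was developed in [4, 5], and Lu and Yang [6] give a concise version aimed at ergodic rates. A general convergence theory is in [7]. It is applied in [8] to a preconditioned ADM, which contains (2) after the substitution $\mu=\lambda+\beta(Ax+By-b)$.

Written out in full, such a proof encodes the optimality conditions in a monotone operator, finds a coupled matrix $H$, checks its definiteness, and derives a contraction inequality. It then shows that the steps tend to zero, takes a limit in the optimality conditions along a subsequence, and returns to the whole sequence.

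The proof given here is simpler in three respects.

1. No primal-dual operator or variational reformulation of (1) is needed. The functions $f$ and $g$ enter only through two elementary properties of proximal operators, both proved below.
2. The metric is block diagonal, and its definiteness is exactly condition (3). The contraction inequality follows by adding two inequalities and recognizing a square.
3. The limit is obtained by minimizing a distance over a compact set. We do not sum the contraction inequality, estimate the steps, extract a subsequence, or take limits in optimality conditions.

The contribution is this shorter route, and its ingredients have precedents. The shifted multiplier is the usual Douglas–Rachford variable of ADM [9]. Our norm is the $H$-norm of [1] with the square completed, and related factorizations appear in [7, 10]. The convergence principle behind the last step is classical; see Diaz and Metcalf [11]. Minimizing a distance over a compact set is the device familiar from the compact case of Edelstein's fixed point theorem [12].

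Section 2 collects the preliminaries, Section 3 rewrites the algorithm, and Section 4 proves the theorem. Section 5, which is not needed for that proof, treats equality in the bounds on $r$ and $s$. Section 6 concludes.

## 2. Preliminaries

*2.1. Saddle Points and Scaling.* The Lagrangian of (1) is $\mathcal L(x,y,\lambda)=f(x)+g(y)-\langle\lambda,Ax+By-b\rangle$. A triple $(x,y,\lambda)$ is a saddle point of $\mathcal L$, that is, an optimal primal-dual solution, exactly when

$$Ax+By=b,\qquad x\in\arg\min_{\mathcal X}\{f-\langle A^T\lambda,\cdot\rangle\},\qquad y\in\arg\min_{\mathcal Y}\{g-\langle B^T\lambda,\cdot\rangle\}. \tag{4}$$

**Assumption 1.** The Lagrangian $\mathcal L$ has a saddle point.

This assumption is used in [1], and the conclusion of the theorem implies it. It is presented in [1, Section 2.1] as a consequence of the solvability of (1), but it has to be assumed. For example, minimize $x_1$ subject to $x_2+y=0$, with $\mathcal X=\{x_2\ge x_1^2\}$ and $\mathcal Y=\{0\}$. The origin is the solution, but a multiplier would have to satisfy $t-\lambda t^2\ge0$ for all real $t$.

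Dividing $f,g,\lambda,r,s$, and $\beta$ by $\beta$ preserves (2), (3), and (4). In the proofs we therefore take $\beta=1$.

*2.2. Proximal Operators.* For $r,s>0$, put

$$J_f(v)=\arg\min_{x\in\mathcal X}\Big\{f(x)+\frac r2\|x\|^2-\langle v,x\rangle\Big\},$$

and define $J_g$ in the same way from $g$, $\mathcal Y$, and $s$. The minimizers exist and are unique, since the objectives are continuous and strongly convex. The following standard facts [13] are stated for $J_f$ and hold equally for $J_g$.

**Lemma 2.**

(i) *$J_f(ru+a)=u$ if and only if $u$ minimizes $f-\langle a,\cdot\rangle$ over $\mathcal X$.*

(ii) *If $u=J_f(v)$ and $u'=J_f(v')$, then $r\|u-u'\|^2\le\langle v-v',u-u'\rangle$.*

*Proof.* Up to a constant, the objective defining $J_f(ru+a)$ is $\varphi+\frac r2\|\cdot-u\|^2$, where $\varphi=f-\langle a,\cdot\rangle$. If $u$ minimizes $\varphi$ over $\mathcal X$, it minimizes this sum. Conversely, suppose that $u$ minimizes the sum, and compare it with $u+t(x-u)$ for $x\in\mathcal X$ and $0<t\le1$. Convexity gives $\varphi(x)-\varphi(u)+\frac{rt}2\|x-u\|^2\ge0$, and letting $t\downarrow0$ proves (i).

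By (i), $f(u')-f(u)\ge\langle v-ru,u'-u\rangle$. Adding the same inequality with $(u,v)$ and $(u',v')$ exchanged gives (ii). □

## 3. The Algorithm in New Coordinates

*3.1. Motivation.* In (2b) and (2c), the old iterates $x^k$ and $\lambda^k$ occur only in the combination $\lambda^k+Ax^k$. We make this combination a variable and set

$$z=\lambda+Ax,\qquad P=rI-A^TA,\qquad Q=sI-B^TB.$$

The change from $(x,y,\lambda)$ to $w=(x,y,z)$ is linear and invertible, so it does not affect convergence.

*3.2. Description of the Iteration.* Substituting $\lambda=z-Ax$ in (2) gives $w^{k+1}=Tw^k$, where $Tw=(x^+,y^+,z^+)$ is defined by

$$x^+=J_f\big(Px+A^Tz\big), \tag{5a}$$

$$y^+=J_g\big(Qy+B^T(z-2Ax^++b)\big), \tag{5b}$$

$$z^+=z-(Ax^++By^+-b). \tag{5c}$$

Let $D=\operatorname{diag}(P,Q,I)$, and write $\langle w,w'\rangle_D=\langle Dw,w'\rangle$ and $\|w\|_D^2=\langle w,w\rangle_D$. Condition (3) says that $P$ and $Q$ are positive definite, so under (3), $\|\cdot\|_D$ is a norm.

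## 4. Global Convergence

We first identify the fixed points of $T$ and then show that $T$ is firmly nonexpansive.

**Lemma 3.** *A point $w=(x,y,z)$ is fixed by $T$ if and only if $(x,y,\lambda)$, with $\lambda=z-Ax$, is a saddle point.*

*Proof.* Put $(x^+,y^+,z^+)=(x,y,z)$ in (5). Equation (5c) becomes $Ax+By=b$. Given this equation, (5a) and (5b) become $x=J_f(rx+A^T\lambda)$ and $y=J_g(sy+B^T\lambda)$. By Lemma 2(i), these three equations are equivalent to (4). □

**Lemma 4.** *For any $w$ and $w'$, the differences $d=w-w'$ and $d^+=Tw-Tw'$ satisfy*

$$\|d^+\|_D^2+\|d-d^+\|_D^2\le\|d\|_D^2. \tag{6}$$

*Proof.* Write $d=(\xi,\eta,\zeta)$ and $d^+=(\xi^+,\eta^+,\zeta^+)$. Apply Lemma 2(ii) to (5a) and (5b). The vector $b$ cancels, and since $rI=P+A^TA$ and $sI=Q+B^TB$, we obtain

$$\langle P(\xi-\xi^+),\xi^+\rangle+\langle\zeta,A\xi^+\rangle\ \ge\ \|A\xi^+\|^2,$$

$$\langle Q(\eta-\eta^+),\eta^+\rangle+\langle\zeta,B\eta^+\rangle\ \ge\ 2\langle A\xi^+,B\eta^+\rangle+\|B\eta^+\|^2.$$

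The right-hand sides add up to $\|A\xi^++B\eta^+\|^2$, and $A\xi^++B\eta^+=\zeta-\zeta^+$ by (5c). The sum of the two inequalities is therefore

$$\langle P(\xi-\xi^+),\xi^+\rangle+\langle Q(\eta-\eta^+),\eta^+\rangle+\langle\zeta-\zeta^+,\zeta^+\rangle\ge0.$$

This says that $\langle d-d^+,d^+\rangle_D\ge0$, which is (6). □

**Theorem 5.** *Under Assumption 1 and condition (3), the sequence $\{(x^k,y^k,\lambda^k)\}$ generated by (2) from any starting point converges to an optimal primal-dual solution of (1).*

*Proof.* By Lemma 3, $T$ has a fixed point $w^*$. By (6), $T$ is continuous, and the distance from $w^k$ to any fixed point is nonincreasing in $k$. Hence the closure $\Gamma$ of $\{w^k\mid k\ge0\}$ is compact, and $T(\Gamma)\subset\Gamma$.

Let $\bar w$ be a point of $\Gamma$ nearest to $w^*$ in the norm $\|\cdot\|_D$. Since $T\bar w\in\Gamma$, inequality (6) for the pair $\bar w,w^*$ gives

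$$\|\bar w-T\bar w\|_D^2\le\|\bar w-w^*\|_D^2-\|T\bar w-w^*\|_D^2\le0. \tag{7}$$

Thus $\bar w$ is a fixed point, and so $\|w^k-\bar w\|_D$ is nonincreasing. Its infimum is zero because $\bar w\in\Gamma$. Therefore $w^k\to\bar w$, and Lemma 3 completes the proof. □

## 5. Application to the Limiting Parameters

The same argument allows equality in the bounds on $r$ and $s$. This extension can also be obtained from the theory of degenerate proximal point methods [7, 8]. Here it takes only a few lines.

**Corollary 6.** *Theorem 5 remains true if (3) is replaced by $\beta,r,s>0$, $r\ge\beta\|A^TA\|$, and $s\ge\beta\|B^TB\|$.*

*Proof.* Now $\|\cdot\|_D$ is a seminorm. The proofs of Lemmas 3 and 4 did not use definiteness, so both lemmas still hold. By (5) and Lemma 2(ii), $Tw$ is a Lipschitz function of $Dw=(Px,Qy,z)$. Since $\|Dd\|\le\|D\|^{1/2}\|d\|_D$, there is a constant $C$ with

$$\|Tw-Tw'\|\le C\|w-w'\|_D\qquad\text{for all }w,w'. \tag{8}$$

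Thus $T$ is continuous and $\|w^{k+1}-w^*\|\le C\|w^0-w^*\|_D$, so $\Gamma$ is again compact and invariant under $T$. Choose $\bar w$ as before and put $q=T\bar w\in\Gamma$. By (7), $\|\bar w-q\|_D=0$, and then (8) gives $q=Tq$. Hence $\|w^k-q\|_D$ decreases to zero, and (8) yields $w^{k+1}\to q$. □

The limiting case arises in the stable principal component pursuit model of [1, Section 5], where

$$A=\begin{pmatrix}I&I\\ I&0\end{pmatrix},\qquad B=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad \|A^TA\|=\frac{3+\sqrt5}{2},\qquad\|B^TB\|=1.$$

Under Assumption 1, Corollary 6 gives convergence of (2) for $r=\frac{3+\sqrt5}{2}\beta$ and $s=\beta$. These are the values used in the experiments of [1], except that $r$ is rounded down there to $2.618\beta$. The rounded value lies just outside the range of the corollary.

## 6. Concluding Remarks

The convergence theorem of [1] rests on two observations. First, the factor $2$ in the extrapolation $2x^{k+1}-x^k$ supplies the cross term of a square, so the two proximal inequalities add up to (6). Second, by (6), the point in the closure of the iterates nearest to a saddle point cannot move, and it is therefore the limit. The proof uses no property of $f$ and $g$ beyond Lemma 2, and it does not need the matrix $H$ or the monotone reformulation of the problem.
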